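# Force-Sustaining Control of Infinitesimally Rigid Formations Converges Locally for All Positive Gains and All Balanced Force Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transversally passive edge controller of Yue and Zelazo, which stabilizes a distance-constrained formation while retaining equilibrium edge forces in a chosen subspace. Their local convergence theorem covers planar infinitesimally rigid targets and requires a rotation-invariant subspace, a uniform spectral gap, and a gain inequality. We remove all three requirements. For an infinitesimally rigid target in any dimension $q\ge2$, any subspace of balanced forces, and any positive gains, every solution starting near the target with a small controller state converges exponentially to a single equilibrium. The rate may depend on the solution, and it is uniform for rotation-invariant subspaces. We give a region of attraction that is independent of the subspace. For large proportional gain, its radius in the force variables grows linearly with that gain, and this order is optimal. Under one explicit inequality on the other two gains, local convergence to the equilibrium set also holds for rigid targets that are not infinitesimally rigid.

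## I. Introduction

In distance-constrained formation control, agents use relative measurements to reach a shape specified by edge lengths. Static gradient laws for this task are well understood locally. They stabilize infinitesimally rigid targets exponentially [1], [2], and rigid targets asymptotically [3]. Under these laws, however, every edge force vanishes at the target, so they cannot maintain the internal tension that stiffens a prestressed structure [4].

Yue and Zelazo [5] recently used their notion of transversal passivity [6] to design a dynamic edge controller whose equilibrium forces lie in a prescribed subspace $\mathcal Z$. Their main theorem [5, Theorem 1], to our knowledge the only convergence theorem for this controller, proves local convergence to the set of target equilibria for infinitesimally rigid formations in the plane. It assumes that $\mathcal Z$ is rotation invariant, that the controller Gram matrix has a uniform spectral gap near the target, and that the gains satisfy an inequality involving this gap.

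These hypotheses exclude natural designs. For instance, the smallest rotation-invariant subspace that sustains one prescribed stress never has a uniform gap (Section V). Moreover, for $\mathcal Z\ne\{0\}$, the theorem gives neither a rate nor a limit point. It also does not show that a nonzero force survives the transient, or say how large that force can be.

Our analysis views the closed loop as a gradient descent-ascent flow. Lyapunov functions built from squared velocities are classical for such systems. They go back to Krasovskii and to Brayton and Moser [7], and they underlie Krasovskii passivity [8]. Related combinations of velocity and payoff terms appear in [9], [10]. We borrow this idea, but those results do not apply directly, because here the ascent is preconditioned by a singular matrix whose rank can change with the state. The equilibria need not even form a manifold, as the usual linearization principle [11] requires.

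This paper makes three contributions. First, for infinitesimally rigid targets in any dimension $q\ge2$, we prove local exponential convergence of each solution to a single equilibrium, for every subspace of balanced forces and all positive gains (Theorem 1). For rotation-invariant subspaces, we also obtain a uniform rate and identify the limiting force up to a quadratic error (Corollary 1). Second, we show that the radius of admissible initial forces is of exact order $g$ when the proportional gain $g$ is large (Proposition 1). Third, we treat targets that are not infinitesimally rigid. Rigidity suffices for local convergence to the equilibrium set under a gain inequality that does not involve $\mathcal Z$ (Theorem 2). For rotation-invariant subspaces, convergence is exponential near a small stabilizing prestress, whatever the positive gains (Proposition 2).

Section II recalls the model and the known theorem. Section III introduces the variables used in the analysis, and Section IV proves the results. Sections V and VI contain examples and concluding remarks.

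*Notations.* Vector norms are Euclidean and matrix norms are induced. The orthogonal projector onto a subspace $\mathcal L$ is $\mathrm P_{\mathcal L}$. Tangent and normal spaces are written $T_p\mathcal M$ and $N_p\mathcal M$. The graph $\mathcal G$ is simple and connected, with $n\geq 2$ vertices, $m$ edges, and incidence matrix $E\in\mathbb R^{n\times m}$. We set $\bar E:=E\otimes I_q$ and $\nu:=\|E\|\ge1$.

## II. Preliminaries

This section collects the rigidity notions we need and describes the controller of [5].

### A. Graph Rigidity and Target Formations

Consider agents $\dot p_i=u_i$ in $\mathbb R^q$, $q\ge2$. Let $\mathcal P\subset\mathbb R^{qn}$ be the open set of configurations in which every edge vector $(\bar E^\top p)_k$ is nonzero. Fix a target $p^\star\in\mathcal P$ with edge lengths $d_k$. For $p\in\mathcal P$, let $\widehat u_k$ be the unit direction of edge $k$, and define
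$$\ell_k:=\|(\bar E^\top p)_k\|-d_k,\qquad U:=\operatorname{blkdiag}(\widehat u_1,\dots,\widehat u_m),\qquad R:=U^\top\bar E^\top .$$
Then $U^\top U=I_m$, $R=\partial\ell/\partial p$, and $\|R\|\le\nu$.

The orbit $\mathcal M$ of $p^\star$ under translations and proper rotations is a closed embedded submanifold, and
$$\|\ell(p)\|\le\nu\operatorname{dist}(p,\mathcal M).\tag{1}$$
Near $\mathcal M$, we write $\pi$ for the nearest-point projection and $e:=p-\pi(p)$.

The framework $(\mathcal G,p^\star)$ is *rigid* if $\{\ell=0\}$ coincides with $\mathcal M$ near $p^\star$. It is *infinitesimally rigid* if $p^\star$ affinely spans $\mathbb R^q$ and $\operatorname{rank}R(p^\star)=qn-q(q+1)/2$ [12]. In the latter case, $\ker R(p)=T_p\mathcal M$ on $\mathcal M$.

### B. The Transversally Passive Edge Controller

Fix a linear subspace $\mathcal Z\subseteq\ker\bar E$ of balanced edge forces and gains $a,b,g>0$. Put
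$$B:=\mathrm P_{\mathcal Z^\perp}U,\qquad G:=B^\top B .$$
The closed loop of [5], written in dimension $q$, is the following system on $\mathcal P\times\mathbb R^m$:
$$\dot p=-R^\top(b\xi+g\ell),\qquad \dot\xi=G(b\ell-a\xi).\tag{2}$$
It conserves the centroid of $p$. Its port signals are
$$u_1=\dot p,\qquad y_1=p,\qquad u_2=\bar E^\top p,\qquad y_2=U(b\xi+g\ell),$$
with respective targets $\{0\}$, $\mathcal M$, $\mathcal C:=\prod_kd_kS^{q-1}$, and $\mathcal Z$. All four lie on their targets exactly on the set of equilibria
$$\mathcal X_\star:=\{(p,\xi):p\in\mathcal M,\ \xi\in\ker G(p)\}.$$

For $q=2$ and an infinitesimally rigid target, [5, Theorem 1] assumes:

- **(H1)** $(I_m\otimes Q)\mathcal Z=\mathcal Z$ for every $Q\in SO(q)$;
- **(H2)** the positive eigenvalues of $G$ are at least some $\mu_{\mathcal Z}>0$ throughout a tube around $\mathcal M$;
- **(H3)** $4ag\mu_{\mathcal Z}>b^2(1-\mu_{\mathcal Z})^2$.

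It concludes that solutions with $\|e(0)\|^2+\|\xi(0)\|^2$ small are forward complete, stay in a compact set, and approach $\mathcal X_\star$, with all ports approaching their targets.

## III. Problem Reformulation via Force Residuals

System (2) can be written as $\dot p=-\nabla_p\Phi$, $\dot\xi=G\nabla_\xi\Phi$, where $\Phi=\frac g2\|\ell\|^2+b\xi^\top\ell-\frac a2\|\xi\|^2$. We work with the residuals of these two equations.

### A. Residual Dynamics

Set $\beta:=b^2/a$ and $\kappa:=g+\beta$, and define
$$w:=b\xi-\beta\ell,\qquad \sigma:=b\xi+g\ell=\kappa\ell+w,\qquad v:=-R^\top\sigma,\qquad z:=Bw .$$
Thus $\dot p=v$ and $b\dot\xi=-aB^\top z$. Since $\mathcal Z\subseteq\ker\bar E$, we have $R^\top=\bar EB$, and hence
$$v=-\kappa R^\top\ell-\bar Ez .\tag{3}$$
Using $\dot\ell=Rv$, we obtain
$$\dot w=-aB^\top z-\beta Rv=-B^\top(az+\beta\bar E^\top v),\qquad \dot\sigma=-aB^\top z+gRv.\tag{4}$$

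### B. Geometry Near the Target

The next lemma supplies the geometric constants used below. None of them depends on $\mathcal Z$ or on the gains.

**Lemma 1 (Geometric estimates).** *Let $(\mathcal G,p^\star)$ be infinitesimally rigid. There exist $\rho,s\in(0,1]$ and $\Lambda>0$ such that $\mathcal T:=\{p:\operatorname{dist}(p,\mathcal M)<\rho\}$ lies in $\mathcal P$, $\pi$ is smooth on $\mathcal T$, and $R$ has constant rank on $\mathcal T$. Moreover, for all $p,p'\in\mathcal T$ and $v\in\operatorname{range}R(p)^\top$:*

i) $\|Rv\|\ge s\|v\|$;

ii) $\|\ell\|\ge s\|e\|$ *and* $\|R^\top\ell\|\ge s\|\ell\|$;

iii) $\|U(p)-U(p')\|\le\Lambda\|p-p'\|$;

iv) $\|\mathrm d_p\pi\,v\|\le\Lambda\|e\|\|v\|$.

*Proof.* For small $\rho$, all edge lengths on $\mathcal T$ exceed $\frac12\min_kd_k$. Item iii) then follows from $\bigl\|x/\|x\|-x'/\|x'\|\bigr\|\le2\|x-x'\|/\|x\|$.

The other claims are invariant under rigid motions, so it suffices to check them near $p^\star$. There $p$ affinely spans $\mathbb R^q$, and the infinitesimal rigid motions give $\dim\ker R(p)\ge q(q+1)/2$. Since rank is lower semicontinuous, it is constant near $p^\star$. This proves i) and shows that $\mathrm P_{\ker R(p)}$ is smooth.

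With $\bar R:=R(\pi(p))$, we have $e\perp\ker\bar R$ and
$$\ell=\bar Re+O(\|e\|^2),\qquad R^\top\ell=\bar R^\top\bar Re+O(\|e\|^2).$$
Together with (1), these give ii) after decreasing $\rho$ and $s$.

Finally, the smooth maps $\mathrm d_p\pi$ and $\mathrm P_{\ker R(p)}$ agree on $\mathcal M$, so they differ by $O(\|e\|)$. The second annihilates $v$, which proves iv). ∎

### C. Problem Formulation

**Problem 1.** For the closed loop (2), determine:

i) which subspaces and gains give local convergence to $\mathcal X_\star$;

ii) whether the positions and edge forces have limits, and how fast these are approached; and

iii) how large the initial and sustained forces can be.

## IV. Dissipation Margins and Local Convergence

Subsections A–D address Problem 1 for an infinitesimally rigid target. Subsection E drops this assumption.

### A. A Dissipation Margin for All Gains

Define $c_1:=s^2/(8\nu\Lambda)$ and $\gamma:=2\nu^2\beta/(s^2g)$. Consider the storage function
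$$L:=\frac12\|w\|^2+\frac\gamma2\Bigl(\|z\|^2+\frac\beta a\|v\|^2\Bigr)$$
on the open domain
$$\mathcal D:=\{(p,\xi):p\in\mathcal T,\ \|w\|<c_1g,\ \|\sigma\|<c_1g\}.$$
We abbreviate $X:=\sqrt a\,\|z\|$ and $Y:=\beta\nu\|v\|/\sqrt a$.

**Lemma 2 (Dissipation margin).** *For every $\mathcal Z\subseteq\ker\bar E$ and all $a,b,g>0$,*
$$\dot L\le-\tfrac38X^2-\tfrac98Y^2\qquad\text{on }\mathcal D.\tag{5}$$

*Proof.* *Step 1 (cancellation).* By (4),
$$\dot z=\mathrm P_{\mathcal Z^\perp}\dot Uw-aBB^\top z-\beta BRv,\qquad \dot v=-\bar E\dot U\sigma+aR^\top B^\top z-gR^\top Rv .$$
The terms containing $\langle B^\top z,Rv\rangle$ cancel in the weighted sum, leaving
$$z^\top\dot z+\frac\beta av^\top\dot v=-a\|B^\top z\|^2-\frac{\beta g}a\|Rv\|^2+z^\top\dot Uw-\frac\beta av^\top\bar E\dot U\sigma .$$

*Step 2 (estimates).* Lemma 1 i) gives $\gamma(\beta g/a)\|Rv\|^2\ge2Y^2$. Lemma 1 iii) gives $\|\dot U\|\le\Lambda\|v\|$. Since $\gamma\Lambda c_1g=\beta\nu/4$, it follows that
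$$\gamma|z^\top\dot Uw|\le\tfrac14XY,\qquad \gamma\frac\beta a|v^\top\bar E\dot U\sigma|\le\tfrac14Y^2 .$$
Also, by (4),
$$w^\top\dot w=-a\|z\|^2-\beta z^\top\bar E^\top v\le-X^2+XY.$$
Adding these bounds gives $\dot L\le-X^2+\frac54XY-\frac74Y^2$, which implies (5). ∎

The term $-a\|B^\top z\|^2$, which degenerates with the spectral gap, was discarded in this proof. This is why no gap is needed.

### B. Compact Confinement and the Transverse Margin

Fix $c_2>0$, depending only on the framework, such that $(1+2\nu/s)c_2<c_1$ and $2\nu c_2/s^2<\rho$. Define
$$\Omega:=\bigl\{(p,\xi):p\in\mathcal T,\ \kappa s\|\ell\|\le2\nu c_2g,\ L\le\tfrac12c_2^2g^2\bigr\},\qquad c:=\frac{c_2s}{2\nu^3}.$$

**Lemma 3 (Compact confinement).** *Every solution starting in $\Omega$ is forward complete and remains in a compact subset of $\Omega\subset\mathcal D$. The set $\Omega$ contains all states satisfying*
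$$\Bigl(g+\frac{b^2}a\Bigr)\operatorname{dist}(p,\mathcal M)+b\|\xi\|\le\frac{cg}{\chi},\qquad \chi:=\Bigl(1+\frac{b^2}{ag}+\frac{b^4}{a^3g}\Bigr)^{1/2}.\tag{6}$$
*Its interior contains every $(p,\xi)\in\mathcal X_\star$ with $b\|\xi\|\le cg$.*

*Proof.* On $\Omega$ we have
$$\|w\|\le c_2g,\qquad \|\sigma\|\le(1+2\nu/s)c_2g,\qquad \|e\|\le2\nu c_2/s^2<\rho.$$
Hence $\Omega$ is closed and contained in $\mathcal D$.

As long as a solution from $\Omega$ stays in $\mathcal D$, Lemma 2 preserves the bound on $L$, and so $\|w\|\le c_2g$. Moreover,
$$\frac{d}{dt}\frac12\|\ell\|^2=-(R^\top\ell)^\top(\kappa R^\top\ell+R^\top w)\le-\|R^\top\ell\|\bigl(\kappa s\|\ell\|-\nu\|w\|\bigr),$$
which is negative whenever $\kappa s\|\ell\|\ge2\nu c_2g$. The solution therefore stays in $\Omega$. As in [5], the conserved centroid supplies compactness: the states of $\Omega$ with a given centroid form a compact set. Forward completeness follows.

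Next, let $\delta$ be the left-hand side of (6). By (1), each of $\|w\|$, $\|\sigma\|$, $\|z\|$, and $\kappa\|\ell\|$ is at most $\nu\delta$, and $\|v\|\le\nu^2\delta$. Hence $L\le\nu^6\chi^2\delta^2/s^2$. If (6) holds, then
$$L\le c_2^2g^2/4,\qquad \kappa s\|\ell\|\le\nu cg,\qquad \operatorname{dist}(p,\mathcal M)\le c<\rho,$$
so the state lies in $\Omega$. The last claim holds because $\ell=0$ and $L=\frac12b^2\|\xi\|^2$ on $\mathcal X_\star$. ∎

The function $L$ does not vanish at stressed equilibria. To obtain rates, we subtract the energy of the retained forces. Fix $\bar p\in\mathcal M$, and set
$$\Pi:=\mathrm P_{\ker G(\bar p)},\qquad w_0:=\Pi w,\qquad w_1:=w-w_0,$$
$$V:=L-\frac12\|w_0\|^2+\frac{a\kappa}{8\nu^2}\|\ell\|^2,\qquad \Delta^2:=\|e\|^2+\|w_1\|^2 .$$
Thus $V$ is a positive linear combination of $\|w_1\|^2$, $\|z\|^2$, $\|v\|^2$, and $\|\ell\|^2$.

**Lemma 4 (Transverse margin).** *For fixed $\bar p$, $\mathcal Z$, and gains, there exist $k_1,k_2,k_3>0$ such that*
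$$k_1\Delta^2\le V\le k_2\Delta^2,\qquad \dot V\le-k_3\Delta^2$$
*at every state in $\mathcal D$ with $G(\pi(p))=G(\bar p)$.*

*Proof.* At such a state, $B(\pi(p))w_0=0$. Lemma 1 therefore gives
$$\|Bw_0\|\le\Lambda c_1g\|e\|\le\frac{\kappa s}{8\nu}\|\ell\|.\tag{7}$$
The lower bound on $V$ follows from Lemma 1 ii). The upper bound follows from (1), (3), (7), and $\|z\|\le\|w_1\|+\|Bw_0\|$.

Put $S:=\sqrt a\,\kappa s\|\ell\|/\nu$. By (4) and (7),
$$|w_0^\top\dot w|\le\|Bw_0\|\sqrt a\,(X+Y)\le\tfrac18S(X+Y)\le\tfrac18X^2+\tfrac18Y^2+\tfrac1{16}S^2 .$$
By (3), Young's inequality, and Lemma 1 ii),
$$\frac d{dt}\frac{a\kappa}{8\nu^2}\|\ell\|^2\le\frac a{8\nu^2}\bigl(\|\bar Ez\|^2-\kappa^2\|R^\top\ell\|^2\bigr)\le\tfrac18(X^2-S^2).$$
Adding these inequalities to (5) yields
$$\dot V\le-\tfrac18X^2-Y^2-\tfrac1{16}S^2.$$

Finally, let $\mu$ be the smallest positive eigenvalue of the single matrix $G(\bar p)$. Then
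$$\sqrt\mu\,\|w_1\|\le\|B(\pi(p))w\|\le\|z\|+\Lambda c_1g\|e\| .$$
Hence $\Delta^2$ is bounded by a constant multiple of $X^2+S^2$. ∎

### C. Exponential Convergence

Without (H1), the hypothesis of Lemma 4 need not hold along a trajectory, and $\mu$ can be arbitrarily small at nearby orientations. We must therefore exclude a slow drift of the orientation toward a point where $G$ loses rank. We do so by applying the Hessian of $V$ to the velocity of the solution.

**Theorem 1 (Local exponential state and port convergence).** *Let $(\mathcal G,p^\star)$ be infinitesimally rigid in $\mathbb R^q$, $q\ge2$. Let $\mathcal Z\subseteq\ker\bar E$ be any linear subspace, and let $a,b,g>0$ be arbitrary. Consider a solution of (2) starting in $\Omega$. This includes every initial state satisfying (6), where $c>0$ depends only on the framework.*

*Then the solution is forward complete and remains in a compact subset of $\mathcal D$. Moreover, there exist $(p_\infty,\xi_\infty)\in\mathcal X_\star$ and $C,\alpha>0$, which may depend on the solution, such that*
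$$\|p(t)-p_\infty\|+\|\xi(t)-\xi_\infty\|\le C\exp(-\alpha t),\qquad t\ge0 .$$
*The ports $u_1,y_1,u_2,y_2$ converge exponentially to points of $\{0\},\mathcal M,\mathcal C,\mathcal Z$, respectively.*

*Proof.* Completeness and confinement follow from Lemma 3. Below, $C$ denotes constants that are independent of time.

*Step 1 (limit of the positions).* By (5), $v$ and $z$ belong to $L^2(0,\infty)$. By (3) and Lemma 1 ii), $\kappa s^2\|e\|\le\|v\|+\nu\|z\|$, so $e\in L^2(0,\infty)$ as well. These three signals have bounded derivatives, and hence tend to zero.

By Lemma 1 iv) and the Cauchy–Schwarz inequality, $\frac d{dt}\pi(p)$ is integrable. Thus $p(t)\to p_\infty\in\mathcal M$, and
$$\|\pi(p(t))-p_\infty\|\le C\|v\|_{L^2(t,\infty)}.\tag{8}$$
Define $\Pi,w_0,w_1,V$ using $\bar p=p_\infty$. Since $w$ is bounded and $z\to0$, we have $B(p_\infty)w\to0$, and therefore $w_1\to0$.

*Step 2 (coordinates at the limit).* Write $p-p_\infty=x+\theta$, where $x\in N_{p_\infty}\mathcal M$ and $\theta\in T_{p_\infty}\mathcal M$. Set
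$$\zeta:=(x,w_1),\qquad r:=\|(\zeta,\theta)\|,\qquad \phi:=\|v\|+\|z\| .$$
Then $(\zeta,\theta,w_0)$ are smooth coordinates for the state. Write the equation for $\zeta$ as
$$h:=\dot\zeta=f(\zeta,\theta,w_0).$$
All estimates below are for small $r$, uniformly on the compact ball $\|w_0\|\le c_2g$. Such states lie in $\mathcal D$. By Step 1, the estimates apply to the solution at all sufficiently large times.

Every state with $r=0$ is an equilibrium at which $\ell$, $v$, and $z$ vanish. Consequently, $f(0,0,w_0)=0$, $\partial_{w_0}f=O(r)$, and $\phi=O(r)$. Since $v\perp\ker R(p)$,
$$\dot\theta=(\mathrm P_{\ker R(p_\infty)}-\mathrm P_{\ker R(p)})v=O(r\|v\|).$$
Using also $v=\dot x+\dot\theta$, $\|B\Pi\|\le\Lambda r$, and (4), we obtain
$$\|v\|\le2\|h\|,\qquad \dot\theta=O(r\|h\|),\qquad \dot w_0=O(r\phi).\tag{9}$$

Define
$$A(w_0):=\partial_\zeta f(0,0,w_0),\qquad H(w_0):=\tfrac12\partial_\zeta^2V(0,0,w_0).$$
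On the slice $\theta=0$, we have $\pi(p)=p_\infty$ and $e=x$, so Lemma 4 applies with $\Delta=\|\zeta\|$. The function $V$ is a sum of squares of smooth functions vanishing at $r=0$, so its differential is $O(r)$. By (9), $\dot\theta$ and $\dot w_0$ are $O(r^2)$. Hence, on this slice,
$$V=\zeta^\top H\zeta+O(\|\zeta\|^3),\qquad \dot V=2\zeta^\top HA\zeta+O(\|\zeta\|^3).$$
Comparing quadratic terms with Lemma 4 gives
$$k_1I\preceq H\preceq k_2I,\qquad HA+A^\top H\preceq-k_3I.\tag{10}$$
In particular, $A^{-1}$ is uniformly bounded. For general small $\theta$, we have $f=A\zeta+O(\|\theta\|+\|\zeta\|^2)$, and therefore
$$r\le C(\|h\|+\|\theta\|).\tag{11}$$

*Step 3 (velocity estimate).* Differentiating $h$ along the solution and using (9) gives
$$\dot h=\partial_\zeta f\,h+\partial_\theta f\,\dot\theta+\partial_{w_0}f\,\dot w_0=A(w_0)h+O\bigl(r\|h\|+r^2\phi\bigr).$$
Let $W:=h^\top H(w_0)h$. By (9) and (10),
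$$\dot W\le-(k_3-Cr)\|h\|^2+Cr^2\phi\|h\| .$$
Since $r\to0$, Young's inequality gives a constant $\alpha_0>0$ such that, for all large $t$,
$$\dot W\le-2\alpha_0W+Cr^4\phi^2.\tag{12}$$

*Step 4 (absorbing the remainder).* Let $\bar r(t):=\sup_{\tau\ge t}r(\tau)$. Because $\phi\in L^2(0,\infty)$, integrating (12) from $t$ yields
$$\sup_{\tau\ge t}\|h(\tau)\|+\|h\|_{L^2(t,\infty)}\le C\bigl(\sqrt{W(t)}+\bar r(t)^2\bigr).$$
Taylor expansion gives $\pi(p)-p_\infty=\theta+O(r^2)$. Together with (8) and (9), this implies
$$\sup_{\tau\ge t}\|\theta(\tau)\|\le C\bigl(\|h\|_{L^2(t,\infty)}+\bar r(t)^2\bigr).$$
Substituting both bounds into (11) gives
$$\bar r(t)\le C\bigl(\sqrt{W(t)}+\bar r(t)^2\bigr).$$
Since $\bar r\to0$, we conclude that $r^2\le CW$ for large $t$. The last term of (12) is then at most $Cr^2\phi^2W$, and so $\dot W\le-\alpha_0W$ eventually.

Thus $W$ and $r$ decay exponentially. As $\dot w_0=O(r^2)$, the component $w_0$ also converges exponentially. Hence $\xi=(w+\beta\ell)/b$ converges exponentially to a point of $\ker G(p_\infty)$. The claim about the ports follows because they are smooth functions of the state. ∎

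Condition (6) holds whenever $\|e\|^2+\|\xi\|^2$ is small enough. Theorem 1 therefore gives the conclusions of [5, Theorem 1] without (H1)–(H3). Retaining (H1) alone yields uniform constants and locates the limiting force.

**Corollary 1 (Uniform rate and retained force).** *In the setting of Theorem 1, suppose that (H1) holds, and let $\Pi:=\mathrm P_{\ker G(p^\star)}$. There exist $C,\alpha>0$ such that every solution starting in $\Omega$, at distance $\delta_0$ from $\mathcal X_\star$, satisfies*
$$\|p(t)-p_\infty\|+\|\xi(t)-\xi_\infty\|\le C\delta_0\exp(-\alpha t),\qquad \|\xi_\infty-\Pi\xi(0)\|\le C\delta_0^2 .$$
*In particular, every equilibrium in $\mathcal X_\star$ with $b\|\xi\|\le cg$ is Lyapunov stable.*

*Proof.* Under (H1), $\mathrm P_{\mathcal Z^\perp}$ commutes with each $I_m\otimes Q$, so $G$ is constant on $\mathcal M$. Lemma 4 with $\bar p=p^\star$ then applies throughout $\Omega$.

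Since $w_1=b(I-\Pi)\xi-\beta(I-\Pi)\ell$, inequality (1) shows that $\Delta$ is comparable to the distance from $\mathcal X_\star=\mathcal M\times\ker G(p^\star)$. Hence $\Delta(t)\le C\delta_0\exp(-\alpha t)$, with $\alpha=k_3/(2k_2)$.

The two estimates follow by integrating
$$\|(\dot p,\dot\xi)\|\le C\Delta,\qquad b\|\Pi\dot\xi\|=a\|(B\Pi)^\top z\|\le a\Lambda\|e\|\|z\|\le C\Delta^2 .$$
Stability follows from the first estimate and the last claim of Lemma 3. ∎

### D. Optimality of the Force Range

The preceding results allow forces proportional to $g$. For large $g$, no higher order of growth is possible.

We will use the Jacobian of (2) at $(\bar p,\bar\xi)\in\mathcal X_\star$. Set
$$D:=\operatorname{blkdiag}\Bigl(\frac{\bar\xi_k}{d_k}\bigl(I_q-\widehat u_k\widehat u_k^\top\bigr)\Bigr)_{k=1}^m,\qquad K:=\bar ED\bar E^\top .$$
The derivative of $p\mapsto U(p)\bar\xi$ at $\bar p$ is $D\bar E^\top$, and $B(\bar p)\bar\xi=0$. The Jacobian is therefore
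$$\mathcal J=\begin{pmatrix}-bK-gR^\top R&-bR^\top\\ bGR-aB^\top D\bar E^\top&-aG\end{pmatrix}.\tag{13}$$

**Proposition 1 (Failure at large forces).** *There is $C_\star>0$, depending only on the framework, such that the following hold for every $\mathcal Z\subseteq\ker\bar E$ and all $a,b,g>0$.*

i) *If $b\lambda\ge C_\star(a+b+g)$, then along the solution from $(p^\star,\lambda\mathbf 1_m)$ two adjacent agents collide in finite time.*

ii) *If $(\bar p,\bar\xi)\in\mathcal X_\star$ and $b\|\bar\xi\|\ge C_\star(a+b+g)$, then at least one of the equilibria $(\bar p,\pm\bar\xi)$ is unstable.*

*Proof.* i) Place the centroid at the origin, and let $\nu_0$ be the smallest positive singular value of $E$. Let $[0,T)$ be the maximal interval on which the solution exists and $\|\xi-\xi(0)\|<\lambda/2$.

If $C_\star\ge4\max_kd_k$, then $\sigma_k\ge b\lambda/2-gd_k\ge b\lambda/4$ on this interval. Therefore
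$$p^\top\dot p=-\sum_k\sigma_k\|(\bar E^\top p)_k\|\le-\tfrac14b\lambda\nu_0\|p\| .$$
It follows that $\|p\|\le\|p^\star\|$ and $T\le4\|p^\star\|/(b\lambda\nu_0)$.

We also have $\|\dot\xi\|\le2b\nu\|p^\star\|+2a\sqrt m\,\lambda$. Hence $\|\xi-\xi(0)\|\le C(1/\lambda+a/b)$, where $C$ depends only on the framework. Since $\lambda\ge C_\star(1+a/b)$, this is at most $\lambda/4$ when $C_\star$ is large.

Thus $T$ is the maximal existence time. The state has bounded velocity, so it has a limit at $T$. The position part of this limit must lie outside $\mathcal P$.

ii) The off-diagonal block of $K$ associated with edge $k$ is minus the $k$-th block of $D$. Hence
$$\eta:=b\|K\|\ge b\|D\|\ge\frac{b\|\bar\xi\|}{\sqrt m\,\max_kd_k}.$$
After replacing $\bar\xi$ by $-\bar\xi$ if necessary, $\eta$ is an eigenvalue of $-bK$.

The off-diagonal blocks of (13) have norms at most $b\nu$ and $b\nu+a\nu\eta/b$. Rescaling the second block of coordinates shows that $\mathcal J$ is similar to $\operatorname{blkdiag}(-bK,0)+M$, where
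$$\|M\|\le\epsilon:=g\nu^2+a+\nu\sqrt{b^2+a\eta}.$$
The unperturbed matrix is symmetric. As the perturbation grows from $0$ to $M$, all eigenvalues therefore stay in the union of the closed discs of radius $\epsilon$ around its eigenvalues. By continuity, the connected component containing $\eta$ contains an eigenvalue of $\mathcal J$. This eigenvalue lies within $2(qn+m)\epsilon$ of $\eta$, so its real part is positive when $C_\star$ is large. ∎

**Remark 1 (Exact order).** Let $\varrho$ be the supremum of the radii $\varrho'$ such that every solution with $p(0)\in\mathcal M$ and $b\|\xi(0)\|\le\varrho'$ is forward complete and approaches $\mathcal X_\star$. If $g\ge\max\{a,b^4/a^3\}$, then $\chi\le\sqrt3$ and $a+b+g\le3g$. Theorem 1 and Proposition 1 i) then give
$$\frac c{\sqrt3}\,g\le\varrho\le3\sqrt m\,C_\star\,g$$
for every infinitesimally rigid target and every $\mathcal Z\subseteq\ker\bar E$. We make no claim that the constants are optimal.

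### E. Targets That Are Not Infinitesimally Rigid

Lemma 1 is no longer available in this case. Instead, we use a function of the kind employed for two-time-scale descent-ascent [10]:
$$F:=\frac\kappa2\|\ell\|^2+\frac1{2\beta}\|w\|^2 .$$
The function $\|\ell\|^2$ is smooth and semialgebraic on $\mathcal P$. By the semialgebraic Sard theorem [13], it has finitely many critical values. Let $\delta_\star>0$ be the smallest number among the $d_k$ and the positive values taken by $\|\ell\|$ on $\{R^\top\ell=0\}$.

**Theorem 2 (Convergence without infinitesimal rigidity).** *Let $p^\star\in\mathcal P$, the subspace $\mathcal Z\subseteq\ker\bar E$, and $b,g>0$ be arbitrary. Suppose that $a>b\|E\|$.*

i) *Every solution with $F(0)<\kappa\delta_\star^2/2$ is forward complete, remains in a compact subset of $\mathcal P\times\mathbb R^m$, and satisfies $\ell\to0$, $\dot p\to0$, and $\operatorname{dist}(y_2,\mathcal Z)\to0$.*

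ii) *If $(\mathcal G,p^\star)$ is rigid, there is $\varepsilon_0>0$, independent of $\mathcal Z$, such that every solution with $\operatorname{dist}(p(0),\mathcal M)+\|\xi(0)\|<\varepsilon_0$ has the properties in i) and approaches $\mathcal X_\star$. All four ports approach their targets.*

*Proof.* i) By (3) and (4), everywhere on $\mathcal P\times\mathbb R^m$,
$$\begin{aligned}\dot F&=(\kappa R^\top\ell-\bar Ez)^\top v-\frac{a^2}{b^2}\|z\|^2\\&\le-\kappa^2\|R^\top\ell\|^2-\Bigl(\frac{a^2}{b^2}-\nu^2\Bigr)\|z\|^2 .\end{aligned}$$
Thus $w$ is bounded and $\|\ell\|\le\sqrt{2F(0)/\kappa}<\delta_\star$. All edge lengths remain in a compact subset of $(0,\infty)$. Connectivity and conservation of the centroid then give compact confinement.

By LaSalle's principle, every limit point satisfies $R^\top\ell=0$ and $z=0$. The definition of $\delta_\star$ forces $\ell=0$ at such a point, and hence $B\xi=0$ and $v=0$. Finally, $\mathrm P_{\mathcal Z^\perp}y_2=z+\kappa B\ell\to0$.

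ii) By rigidity, there is $\rho'>0$ such that $\ell\ne0$ whenever $0<\operatorname{dist}(p,\mathcal M)\le\rho'$. The set $\{\operatorname{dist}(p,\mathcal M)=\rho'\}$ is compact modulo translations, so $\|\ell\|$ has a positive minimum $\delta'$ on it.

By (1), we can choose $\varepsilon_0<\rho'$ so that the initial condition implies $F(0)<\frac\kappa2\min\{\delta_\star,\delta'\}^2$. The solution then cannot reach this set. By i), all its limit points lie in $\mathcal X_\star$. ∎

A suitable sustained force restores exponential convergence and removes the gain restriction. Call $\bar\xi\in\ker G(p^\star)$ *stabilizing* if its matrix $K$ is positive definite on $\ker R(p^\star)\cap N_{p^\star}\mathcal M$. For $\mathcal Z=\ker\bar E$, the existence of such a vector is the prestress stability condition of Connelly and Whiteley [4].

**Proposition 2 (Prestressed targets).** *Let $p^\star\in\mathcal P$, suppose that (H1) holds, and let $\bar\xi$ be stabilizing. For all $a,b,g>0$, there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the equilibrium $(p^\star,\lambda\bar\xi)$ is stable. Every solution starting sufficiently close to it converges exponentially to a point of $\mathcal X_\star$.*

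*Proof.* By (H1), $\mathcal X_\star=\mathcal M\times\ker G(p^\star)$ is a manifold. With all matrices evaluated at $p^\star$, its codimension is
$$k=\operatorname{rank}R+\operatorname{rank}G+j,\qquad j:=\dim(\ker R\cap N_{p^\star}\mathcal M).$$
Write the Jacobian (13) at $(p^\star,\lambda\bar\xi)$ as $\mathcal J_0+\lambda\mathcal J_1$.

Since $\ker G\subseteq\ker R^\top$, the matrix $\mathcal J_0$ vanishes on $\mathcal K:=\ker R\times\ker G$. Its range lies in $\mathcal K^\perp$. For $(x,\psi)\in\mathcal K^\perp$, consider the positive definite form $\frac12(\|x\|^2+\psi^\top G^+\psi)$, where $G^+$ is the pseudoinverse. Its derivative along $\mathcal J_0$ is $-g\|Rx\|^2-a\|\psi\|^2$. Thus $\mathcal J_0$ is Hurwitz on $\mathcal K^\perp$, and zero is a semisimple eigenvalue with spectral projector $\mathrm P_{\mathcal K}$.

By first-order perturbation theory [14, Ch. II, §2.3], the eigenvalues of $\mathcal J_0+\lambda\mathcal J_1$ near zero are $\lambda\tau_i+o(\lambda)$, where the $\tau_i$ are the eigenvalues of
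$$\mathrm P_{\mathcal K}\mathcal J_1|_{\mathcal K}=\operatorname{blkdiag}\bigl(-b\,\mathrm P_{\ker R}K|_{\ker R},\,0\bigr).$$
At least $j$ of the $\tau_i$ are negative. For small $\lambda>0$, the Jacobian therefore has $k$ eigenvalues with negative real part.

The Jacobian also vanishes on the tangent space of $\mathcal X_\star$. Counting dimensions shows that this tangent space is its kernel, that zero is semisimple, and that all other eigenvalues have negative real part. By the implicit function theorem, all nearby equilibria lie in $\mathcal X_\star$. Under these conditions, [11, Theorem 2.1] gives stability and exponential convergence of nearby solutions to points of the equilibrium manifold. ∎

## V. Examples

We give four planar designs outside the scope of [5, Theorem 1]. In the first two, the target is infinitesimally rigid and $0\ne\bar\xi\in\ker R(p^\star)^\top$. Write $\bar y:=U(p^\star)\bar\xi$, and let $J$ be the rotation through a right angle.

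*One prescribed stress.* The smallest rotation-invariant subspace containing $\bar y$ is
$$\mathcal Z=\operatorname{span}\{\bar y,(I_m\otimes J)\bar y\},$$
and it gives $\ker G(p^\star)=\operatorname{span}\{\bar\xi\}$. This subspace always violates (H2).

To see this, note that force balance makes $\bar\xi$ nonzero on two edges $\{i,j\}$ and $\{i,k\}$ with a common vertex. If $G(p)$ is singular, the lines along these edges are obtained from their target directions by a common rotation. Moving only agent $j$ slightly off the line through $p_i^\star$ and $p_j^\star$ therefore makes $G(p)$ positive definite. Its smallest eigenvalue tends to zero with the displacement.

Corollary 1 nevertheless applies. Solutions starting near $(p^\star,\lambda\bar\xi)$, with $0<b\lambda\|\bar\xi\|\le cg$, converge exponentially and retain a positive multiple of $\bar\xi$.

*An orientation-dependent subspace.* Take $\mathcal Z=\operatorname{span}\{\bar y\}$, which violates (H1). On $\mathcal M$, the kernel of $G$ is nonzero only at the rotations $\pm I_2$, so $\mathcal X_\star$ is not a manifold at $(p^\star,0)$. Theorem 1 still gives exponential convergence of each solution starting in $\Omega$.

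*Small gains.* For the twelve-agent example of [5] with $\mathcal Z=\ker\bar E$, the reported gap is $\mu_{\mathcal Z}\approx0.011$. With $a=b=1$, condition (H3) requires $g$ to exceed approximately $22$. Theorem 1 gives local convergence for every $g>0$.

*A collinear triangle.* Let $\mathcal G=K_3$, with target positions $(0,0)$, $(1,0)$, $(2,0)$. This framework is rigid, by the equality case of the triangle inequality, but it is not infinitesimally rigid. Theorem 2 applies when $a>\sqrt3\,b$.

Now take $\mathcal Z=\ker\bar E$ and $\bar\xi=(1,1,-1)$, with the negative entry on the long edge. For $x\in\ker R(p^\star)$ with vertical components $t_1,t_2,t_3$,
$$x^\top Kx=\tfrac12(t_1-2t_2+t_3)^2 .$$
This vanishes only on infinitesimal rigid motions. Hence $\bar\xi$ is stabilizing, and Proposition 2 applies for all positive gains.

## VI. Concluding Remarks

For infinitesimally rigid targets, the edge controller of Yue and Zelazo converges locally for every subspace of balanced forces and all positive gains. Each solution in the stated region approaches one equilibrium exponentially, and rotation invariance makes the rate uniform. For large $g$, the radius of admissible initial forces has exact order $g$.

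Our conclusions for general rigid targets are weaker. Theorem 2 assumes $a>b\|E\|$ and gives convergence only to the equilibrium set. We have not determined whether a gain restriction is necessary there, or whether each of these solutions has a limit.

## References

[1] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, pp. 423–439, 2009.

[2] Z. Sun, S. Mou, B. D. O. Anderson, and M. Cao, "Exponential stability for formation control systems with generalized controllers: A unified approach," *Syst. Control Lett.*, vol. 93, pp. 50–57, 2016.

[3] K.-K. Oh and H.-S. Ahn, "Distance-based undirected formations of single-integrator and double-integrator modeled agents in $n$-dimensional space," *Int. J. Robust Nonlinear Control*, vol. 24, pp. 1809–1820, 2014.

[4] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, vol. 9, pp. 453–491, 1996.

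[5] F.-Y. Yue and D. Zelazo, "Transversal passivity and equilibrium forces in formation control," arXiv:2611.15690, 2026.

[6] F.-Y. Yue and D. Zelazo, "Transversal passivity: Dissipation relative to input and output manifolds," arXiv:2611.06251, 2026.

[7] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks. I," *Quart. Appl. Math.*, vol. 22, pp. 1–33, 1964.

[8] K. C. Kosaraju, Y. Kawano, and J. M. A. Scherpen, "Krasovskii's passivity," arXiv:1903.05182, 2019.

[9] H. S. Seung, "Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation," arXiv:1903.02536, 2019.

[10] T. T. Doan, "Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems," arXiv:2112.09579, 2021.

[11] J. Prüss, G. Simonett, and R. Zacher, "On convergence of solutions to equilibria for quasilinear parabolic problems," *J. Differential Equations*, vol. 246, pp. 3902–3931, 2009.

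[12] L. Asimow and B. Roth, "The rigidity of graphs, II," *J. Math. Anal. Appl.*, vol. 68, pp. 171–190, 1979.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
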